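# Near-Optimal Preference Aggregation with One Randomized Value Query per Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a good collective decision from rankings is difficult because rankings hide the intensity of preferences. A standard remedy is to ask each agent for a few numerical values. With $m$ alternatives and a constant number $\lambda$ of such queries per agent, the best deterministic mechanisms lose a factor $\Theta(m^{1/\lambda})$ in social welfare. The optimal loss, or distortion, of randomized mechanisms has remained open. We determine it up to $\log\log m$ factors: it is $(\log m)^{1+o(1)}$ for every constant $\lambda\ge2$. A single query already attains this rate when the number of agents is at most quasi-polynomial in $m$. For any number of agents, we also give a polynomial-time one-query mechanism with distortion $O(\log^2 m)$. The upper bounds combine multiplicative weights with an information-theoretic argument and require no normalization of the values. Our lower bound, $\Omega(2^{-\lambda}\log m/\log\log m)$, holds for all adaptive randomized mechanisms, even with binary values.

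## 1 Introduction

Recommendation, voting and model selection from human feedback all require choosing one alternative for a population. Rankings are easy to collect, but the objective is usually the total value of the chosen alternative. The *distortion* of a mechanism is the worst-case ratio between the optimal total value and the total value it obtains (Procaccia and Rosenschein, 2006).

Amanatidis et al. (2021) proposed supplementing rankings with a few *value queries* per agent. For deterministic mechanisms, a constant budget $\lambda$ gives optimal distortion $\Theta(m^{1/\lambda})$ (Amanatidis et al., 2022; Ebadian and Shah, 2025). Amanatidis et al. (2021) also asked whether randomization can reduce the number of queries. Caragiannis and Fehrs (2024) gave the first randomized mechanism for this model, with distortion $O(\log m)$, but it uses $\Theta(\log m)$ queries per agent. To our knowledge, no subpolynomial bound was known for any constant budget.

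We settle this regime up to $\log\log$ factors. Randomization without queries has distortion $\Theta(m)$, and so does one query without randomization. Together they give an exponential improvement. The paper has three main results.

- **Efficient mechanism.** One query per agent, placed at a random quantile of a multiplicative-weights distribution, gives distortion $O(\log^2 m)$ in polynomial time.
- **Near-optimal rate.** With $n$ agents, one query gives distortion $O(\log m\cdot\log\log m\cdot\log\log(nm))$. Two queries give $O(\log m\,(\log\log m)^2)$ for every $n$.
- **Lower bound.** Every randomized mechanism with $\lambda$ queries per agent has distortion $\Omega(2^{-\lambda}\log m/\log\log m)$, already for $n\le\sqrt m$.

## 2 Related Work

Early work on distortion uses rankings alone and typically assumes that each agent's values sum to one. Even then, randomized rules have distortion $\Omega(\sqrt m)$ (Boutilier et al., 2015). Without normalization, the bound is $\Omega(m)$, even on average (Caragiannis and Fehrs, 2024).

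Query-based mechanisms bypass these barriers. Amanatidis et al. (2021) obtain constant distortion with $O(\log^2m)$ queries per agent. Ebadian and Shah (2025) obtain $O(\lambda m^{1/\lambda})$ with $\lambda$ queries. A recent preprint (arXiv:2612.16854) addresses the number of queries needed for constant distortion, and another (arXiv:2612.18390) studies probabilistic cardinal information. Our concern is a constant budget per agent, where polynomial distortion is unavoidable for deterministic mechanisms.

Combining comparisons with a few labels also helps in active classification (Kane et al., 2017) and regression (Xu et al., 2020). Here each agent has a separate unknown function, which may be evaluated only once or a few times. Appendix A compares the bounds and credits the techniques we use.

## 3 Problem Formulation

**Values and rankings.** There are $n$ agents and a set $A$ of $m$ alternatives. Agent $j$ has unknown values $v_j:A\to[0,\infty)$ and a known ranking $\succ_j$, with $a\succ_j a'$ implying $v_j(a)\ge v_j(a')$. A profile is *binary* if all values lie in $\{0,1\}$.

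**Welfare.** Let $\mathrm{SW}(a)=\sum_jv_j(a)$. Let $a^*$ be its maximizer, with ties broken by a fixed order, and let $\mathrm{OPT}=\mathrm{SW}(a^*)$.

**Queries.** A query $(j,z)$ returns $v_j(z)$. A $\lambda$-query mechanism sees the rankings, adaptively makes at most $\lambda$ queries to each agent on every run, and outputs $\hat a\in A$. The profile is fixed before the mechanism tosses its coins.

**Distortion.** A mechanism has distortion at most $D$ if $\mathbb E\,\mathrm{SW}(\hat a)\ge\mathrm{OPT}/D$ on every profile.

**Certified welfare.** If each queried agent $j$ was asked about one alternative $z_j$, define
$$L(a)=\sum_{j\text{ queried}}v_j(z_j)\,\mathbf 1\{a\succeq_j z_j\}\le \mathrm{SW}(a).$$

We assume throughout that $m$ exceeds a large absolute constant. For smaller $m$, a uniformly random alternative has constant distortion.

## 4 Warm up: The Benefit of One Random Query

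### 4.1 Quantile-Based Query Rule

An answer at $z$ gives a lower bound on the values above $z$ and an upper bound on those below it. Algorithm 1 raises the weight of uncertain alternatives just below $z$. It pays for this by lowering the weight of the certified alternatives above $z$.

> **Algorithm 1: Q-Hedge**
>
> **Input:** query access to values in $[0,1]$, candidate sets $S_j\subseteq A$, and a depth $k\ge1$.
>
> Set $w(a)=1$ for all $a$. For each agent $j$ with $S_j\neq\emptyset$:
>
> 1. For $a\in S_j$, let $\rho(a)=w(\{a'\in S_j:a'\succeq_j a\})/w(S_j)$.
> 2. Partition $S_j$ into $B_t=\{2^{-t-1}<\rho\le2^{-t}\}$ for $0\le t<k$, and $B_k=\{\rho\le2^{-k}\}$.
> 3. Draw $t$ uniformly from $\{0,\dots,k\}$. Skip the agent if $B_t$ is empty. Otherwise query her favorite $z\in B_t$, and let $x=v_j(z)$.
> 4. Multiply the weights on $B_t\setminus\{z\}$ by $1+x/2$.
> 5. If $t<k$, multiply the weights on $\{a\in S_j:a\succeq_j z\}$ by $1-x/2$. If $t=k$, multiply the weights on $S_j$ by $1-2^{-k}x/2$.
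>
> **Output:** a maximizer of $L$.

**Lemma 1.** *Let $M(a)=\sum_{j:\,a\in S_j}\max_{z\in S_j}v_j(z)$. For every $a\in A$, Q-Hedge satisfies*
$$\mathbb E\,\mathrm{SW}(\hat a)\ \ge\ \frac{1}{3(k+1)}\sum_{j:\,a\in S_j}v_j(a)\ -\underbrace{\ln m}_{\text{selection cost}}-\underbrace{2^{-k}M(a)}_{\text{truncation cost}}.$$

Appendix C contains the proof. Taking $S_j=A$ and $k=\lceil2\log_2m\rceil$, and noting that $M(a)\le m\,\mathrm{OPT}$, gives
$$\mathbb E\,\mathrm{SW}(\hat a)\ge\frac{\mathrm{OPT}}{10\ln m}-\ln m.\tag{1}$$
We call this choice *plain Q-Hedge*.

**Unknown scale.** For general values, we first run a *scale step*. Sample each agent independently with probability $1/2$, and ask each sampled agent about her favorite alternative. Let $h$ be the largest answer, $a_0$ the corresponding alternative, and $R_0$ the set of unsampled agents. If there is no positive answer, output any alternative.

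**Theorem 1.** *Run the scale step. With probability $1/2$ output $a_0$, and otherwise run plain Q-Hedge on $R_0$ with values $\min\{v_j/h,1\}$. This polynomial-time one-query mechanism has distortion at most $84\ln^2m$ for every $n$.*

See Appendix D for the proof.

> **Insight 1: Two sources of loss.** Guessing a quantile costs one logarithm, and selecting among $m$ alternatives costs another. In Theorem 1 these losses multiply.

### 4.2 Can a Few Queries Give Constant Distortion?

One of the two logarithms is essentially unavoidable.

**Theorem 2 (Lower Bound).** *For every $\lambda\ge1$, every randomized $\lambda$-query mechanism has distortion*
$$\Omega\!\left(\frac{\log m}{2^\lambda\log\log m}\right),$$
*even on binary profiles with $n=\lfloor\sqrt m\rfloor$. The implied constant is absolute.*

The construction, given in Appendix E, spreads the supporters of the optimum over $\Theta(\log m/\log\log m)$ levels of their rankings. An adaptive search with $\lambda$ queries can examine only about $2^\lambda$ of these levels.

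> **Insight 2: The optimum need not be identified.** The optimum stays hidden in these instances, but positive answers accumulate on other alternatives by chance. A near-optimal mechanism can exploit such coincidences.

## 5 Explore or Focus: Learning from Binary Values

We now remove the second logarithm for binary profiles. Set
$$G=\lceil32\ln(nm)\rceil,\qquad J=\lceil\log_Gm\rceil+7\le G,\qquad W=G^{33},\qquad q=G^{-36}.$$
Inequality (1) already handles $\mathrm{OPT}>G^2$. By the minimax theorem, it remains to perform well against any known prior on binary profiles with $1\le\mathrm{OPT}\le G^2$. We fix the rankings and such a prior.

The mechanism works in epochs, each of which selects a small random fraction of the agents. At the start of an epoch, let $R$ be the agents not yet selected, and let $\mathbb P$ be the posterior given the history.

### 5.1 Posterior Types and Chains

For $j\in R$, define
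$$\nu(a)=\mathbb P(a^*=a),\qquad F_j(a)=\mathbb P(v_j(a)=1),\qquad \omega_j(a)=\mathbb P(a^*=a,\ v_j(a)=1).$$
We call $\omega_j(a)$ the *mass* of the pair $(j,a)$, and we ignore pairs of zero mass. Let $\pi_j(a)=\omega_j(a)/\nu(a)$ and $c_j=\sum_a\omega_j(a)$. Since $\mathrm{OPT}\le G^2$,
$$\sum_jc_j\le G^2,\qquad\sum_j\pi_j(a)\le G^2,\qquad\sum_jF_j(a)\le G^2.\tag{2}$$

**Types.** The type of $(j,a)$ is $\tau=(\alpha,\beta)$, where
$$\alpha=\Big\lceil\log_G\frac{c_j}{\pi_j(a)}\Big\rceil,\qquad \beta=\min\Big\{2,\Big\lceil\log_G\frac{c_j}{F_j(a)}\Big\rceil\Big\}.$$
A type is *regular* if $5-J\le\alpha\le2$ and $\beta\ge\alpha-2$. Its $\beta$ then belongs to the set of $J$ *levels* $\{3-J,\dots,2\}$. There are at most $G^2$ regular types.

**Cells.** For regular $\tau$, the cell $C_{j\tau}$ consists of the alternatives $a$ for which $(j,a)$ has type $\tau$. Order a nonempty cell by $\succ_j$. Its *tail* is the shortest suffix with mass at least $G^{-2}\omega_j(C_{j\tau})$. Its *core* $C^\circ_{j\tau}$ consists of the members ranked weakly above every member of the tail. A positive answer anywhere in the tail therefore certifies the whole core.

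**Chains.** Let $\mu_\tau(a)=\sum_{j:\,a\in C^\circ_{j\tau}}\pi_j(a)$. Call $\tau$ *present* at $a$ if $\mu_\tau(a)\ge G^{-2}$. Starting from the types present at $a$, repeatedly choose a remaining type $(\alpha_i,\beta_i)$ with smallest $\beta$, and delete every type with $\alpha<\beta_i+58$. This also deletes the chosen type. The chosen types form the *chain* of $a$, whose length we denote by $N(a)$. They satisfy
$$\alpha_{i+1}\ge\beta_i+58,\qquad \beta_1<\beta_2<\cdots,\qquad N(a)\le J.\tag{3}$$

**Candidate sets.** For a level $b$, let $S_j^b$ be the union of the cells $C_{j\tau}$ with $\alpha<b+58$ and $\beta\ge b$. If this set is nonempty, let $z_j^b$ be agent $j$'s favorite member of it. Empty sets contribute zero to all sums below.

Call $(j,a)$ *kept* if $a\in C^\circ_{j\tau}$ for some type $\tau$ present at $a$.

**Lemma 2.** *The following hold at the start of every epoch.*

1. *The pairs that are not kept have total mass at most $5$.*
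2. *If $(j,a)$ is kept, then $a\in S_j^{\beta_i}$ for some level $\beta_i$ in the chain of $a$.*
3. *For every level $b$, $\ \sum_j\nu(S_j^b)F_j(z_j^b)\le G^{61}$.*

Appendix F verifies these properties.

### 5.2 Two Complementary Policies

If chains are short, a few levels cover most supporters of the optimum, and Q-Hedge can focus on one level. If chains are long, positive answers occur at many well-separated scales. We show that they then accumulate on some alternative.

> **Algorithm 2: Explore and Focus**
>
> **Epoch.** Compute the objects of Section 5.1. Run one phase for each regular type, in nondecreasing order of $\beta$, and then one phase for each level.
>
> In each phase, visit the agents in order. Each agent tosses a fresh coin with heads probability $q$. She is *selected* when she obtains her first head of the entire run.
>
> - In the phase of type $\tau$, at agent $j$'s turn, draw $z$ from the tail of $C_{j\tau}$ with probability proportional to $\omega_j(z)$. Query $(j,z)$ if she is selected.
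> - In the phase of level $b$, query $(j,z_j^b)$ if she is selected.
>
> No query is made when the relevant set is empty.
>
> **Explore.** Run $W$ epochs and output a maximizer of $L$.
>
> **Focus.** Draw $e$ uniformly from $\{1,\dots,W\}$ and run $e-1$ epochs. Draw a level $b$ uniformly. Run Q-Hedge on $R$ with the sets $S_j^b$ of epoch $e$ and depth $k=\lceil65\log_2G\rceil$.

Both policies query each agent at most once. We write $\overline{\mathbb E}$ for expectation over the prior, the coins, and a uniformly random epoch $e$.

The analysis rests on the fact that a typical epoch reveals little. Let $T$ be the record of an epoch, consisting of its coins, draws and answers. Given the preceding history, define:

- $\iota$, the mutual information between $a^*$ and $T$;
- $d_j(a)$, the total variation distance between the law of $T$ and its law given $v_j(a)=1$;
- $\Delta=\sum_{j\in R}\sum_a\omega_j(a)d_j(a)$.

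**Lemma 3 (Stability).** $\overline{\mathbb E}\,\iota\le(\ln m)/W$ *and* $\overline{\mathbb E}\,\Delta\le G^{-14}$.

Let $V_{\rm E}$ and $V_{\rm F}$ be the expected welfare of Explore and Focus under the prior. Put $\bar N=\overline{\mathbb E}\,N(a^*)$.

**Lemma 4 (Long Chains).** $\bar N\le2V_{\rm E}+7$.

**Lemma 5 (Short Chains).** $\displaystyle JV_{\rm F}\ge\frac{\mathbb E\,\mathrm{OPT}-12}{6(k+1)}-(1+\ln m)\bar N$.

These lemmas are proved in Appendices G, H and I.

### 5.3 Theoretical Guarantees

**Theorem 3 (Binary Values).** *There is a randomized one-query mechanism with distortion $O(\log m\cdot\log\log(nm))$ on binary profiles.*

**Discussion.** Eliminating $\bar N$ between Lemmas 4 and 5 gives
$$\mathbb E\,\mathrm{OPT}\le12+6(k+1)\Big(\underbrace{JV_{\rm F}}_{\text{guessing a level}}+\underbrace{(1+\ln m)(2V_{\rm E}+7)}_{\text{selection cost}}\Big).\tag{4}$$
The two logarithmic losses now add, and $k$ is only doubly logarithmic. Appendix J converts (4) into a guarantee for every profile.

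## 6 Learning under Unrestricted Values

### 6.1 Separating Large and Small Values

Only $O(\log\log m)$ value scales need the binary mechanism. Below those scales, the selection cost in (1) is at most the welfare of $a_0$.

Run the scale step and let $p=\lceil\log_2\ln m\rceil$. Then choose one of three branches.

1. With probability $1/2$, output $a_0$.
2. With probability $1/4$, run plain Q-Hedge on $R_0$ with values $\min\{2^pv_j/h,1\}$.
3. With probability $1/4$, draw $i$ uniformly from $\{1,\dots,p\}$. Run the mechanism of Theorem 3 on $R_0$ with values $\mathbf 1\{v_j\ge2^{-i}h\}$.

### 6.2 Theoretical Guarantees

**Theorem 4 (Unrestricted Values).** *This one-query mechanism has distortion*
$$O(\log m\cdot\log\log m\cdot\log\log(nm)).$$
*A two-query variant has distortion $O(\log m\,(\log\log m)^2)$ for every $n$.*

Appendix K gives the proof. Together with Theorem 2, this yields our main conclusion.

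**Corollary 4.1.** *For every fixed $\lambda\ge2$, the optimal distortion $D_\lambda(m)$ of randomized $\lambda$-query mechanisms satisfies*
$$\Omega\!\left(\frac{\log m}{\log\log m}\right)\le D_\lambda(m)\le O\big(\log m\,(\log\log m)^2\big).$$
*The same holds for $\lambda=1$ over profiles with $n\le\exp(\ln^c m)$, for any fixed $c\ge1$.*

**Discussion.** For deterministic mechanisms, each additional query changes the exponent of $m$. For randomized mechanisms, almost all of the benefit of a constant budget arrives immediately. Theorem 2 also shows that constant distortion requires at least $(1-o(1))\log_2\log m$ queries per agent.

## 7 Conclusion

Rankings and a constant number of randomized value queries per agent allow social welfare to be maximized within a factor $(\log m)^{1+o(1)}$, and this exponent is optimal. The upper bound uses a dichotomy: either the supporters of the optimum occupy a few levels that can be guessed, or sparse sampling already certifies a sufficiently good alternative.

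---

## A Detailed Related Work

| Mechanism | Queries per agent | Randomized | Distortion |
|---|---|---|---|
| Amanatidis et al. (2021) | $1$ | no | $O(m)$ |
| Ebadian and Shah (2025) | constant $\lambda$ | no | $O(\min\{n,m\}^{1/\lambda})$ |
| Ebadian and Shah (2025) | $O(\log m)$ | no | $O(\log m)$ |
| Caragiannis and Fehrs (2024) | $O(\log m)$ | yes | $O(\log m)$ |
| **Theorem 1** | $1$ | yes | $O(\log^2m)$ |
| **Theorem 4** | $1$ | yes | $O(\log m\log\log m\log\log(nm))$ |
| **Theorem 4** | $2$ | yes | $O(\log m(\log\log m)^2)$ |

**Query design.** Geometric value thresholds appear in Amanatidis et al. (2021). Caragiannis and Fehrs (2024) use random thresholds, and their implied welfare corresponds to our certified welfare. Amanatidis et al. (2022) and Ebadian and Shah (2025) choose query positions from the whole population's preferences through stable committees. Our weight update follows the Hedge method of Freund and Schapire (1997).

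**Information-theoretic tools.** Measuring progress by information about the optimum follows Russo and Van Roy (2016). Combining such an argument with minimax duality follows Bubeck et al. (2015). Stopping at a random epoch is related to the conditioning arguments of Montanari (2008) and Raghavendra and Tan (2012). The truncated likelihood ratios in our lower bound resemble those used for channel resolvability (Han and Verdú, 1993).

## B Limitations and Future Work

The mechanisms of Theorems 3 and 4 are obtained from an exponentially large finite game. We do not know how to implement them in polynomial time, and Theorem 1 is our best efficient guarantee. With exactly one query and unrestricted $n$, our bound is the smaller of those in Theorems 1 and 4. A factor $(\log\log m)^3$ remains in Corollary 4.1, and we do not determine the tradeoff for growing $\lambda$.

## C Proof of Lemma 1

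The total weight never increases. For $t<k$, we have $\rho(z)>2^{-t-1}$, so
$$w(B_t\setminus\{z\})\le(2^{-t}-\rho(z))\,w(S_j)\le\rho(z)\,w(S_j).$$
The right side is the weight of the set penalized in step 5. For $t=k$, the weight of $S_j$ is multiplied by at most $(1+2^{-k}x/2)(1-2^{-k}x/2)\le1$. Hence $w(a)\le m$ at the end.

Let $U(a)$ be the sum of the answers of agents whose chosen block contains $a$. Those who were queried at $a$ itself contribute at most $L(a)$ to this sum. For $x\in[0,1]$, we have $\ln(1+x/2)\ge0.4x$ and $\ln(1-x/2)\ge-0.7x$. Therefore
$$\ln m\ge\ln w(a)\ge0.4\,(U(a)-L(a))-0.7L(a)-0.7\cdot2^{-k}M(a).$$
This implies $L(a)\ge U(a)/3-\ln m-2^{-k}M(a)$.

If $a\in S_j$, its block is chosen with conditional probability $1/(k+1)$, and the answer is then at least $v_j(a)$. Taking expectations and using $\mathrm{SW}(\hat a)\ge L(\hat a)\ge L(a)$ proves the lemma. ∎

## D Proof of Theorem 1

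Fix an agent whose top value is largest, and let $\mathcal E$ be the event that she is sampled. It has probability $1/2$. On $\mathcal E$, the number $h$ is the largest value in the profile, $\mathrm{SW}(a_0)\ge h$, and
$$\mathbb E\Big[\sum_{j\in R_0}v_j(a^*)\ \Big|\ \mathcal E\Big]\ge\frac{\mathrm{OPT}-h}{2}.\tag{5}$$
Let $V$ be the expected welfare of the Q-Hedge branch given $\mathcal E$. By (1) and (5),
$$V\ge\frac{\mathrm{OPT}-h}{20\ln m}-h\ln m.$$
Thus $\mathrm{OPT}\le21(V+h)\ln^2m$. The mechanism obtains at least $(V+h)/4$ in expectation. ∎

## E Proof of Theorem 2

Notation in this appendix is local. Set
$$K=\lceil\ln^2m\rceil,\quad J=\Big\lfloor\frac{\ln n}{4\ln K}\Big\rfloor,\quad\gamma=\frac1{\ln(1+K)},\quad\theta=\frac{\gamma\ln m}{640\cdot2^\lambda},\quad b=\frac{\theta}{nK},\quad\Lambda=m^{1/8}.$$
Both $J$ and $\gamma\ln m$ are $\Theta(\log m/\log\log m)$. Also $\theta\le J$ and $K^J\le n^{1/4}$. We prove that the distortion is $\Omega(\theta)$. This is trivial when $\theta<1$, so assume $\theta\ge1$. In particular, $\lambda\le\ln m$.

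**Step 1 (Random instance).** Give the agents independent heights $h_j\in\{0,\dots,J\}$ with law $u_t\propto K^{-t}$. For an interval $I$ with left endpoint $s$ and any $t\ge s$,
$$u(h\ge t\mid h\in I)\le K^{s-t}.\tag{6}$$
Define a distribution on labels $\{1,\dots,J,\infty\}$ by
$$Q(t\mid h)=bK^t\big(1+K\mathbf 1\{h=t\}\big)\qquad(1\le t\le J).$$
The remaining probability, which is at least $1/2$, goes to $\infty$. The marginal $Q(t)=bK^t(1+Ku_t)$ is at most $2bK^t$.

Choose a planted alternative $a^\circ$ uniformly. Independently for each agent $j$, draw the label of $a^\circ$ from $Q(\cdot\mid h_j)$ and all other labels from $Q$. Agent $j$ ranks alternatives by increasing label, breaking ties by index. She has value one exactly for those with label at most $h_j$.

For $a\ne a^\circ$, the welfare is binomial with mean at most $2bJn=2\theta J/K\le1$. It is therefore at least $r_0$ with probability at most $1/r_0!$. Choose $r_0=O(J)$ with $r_0!\ge m^2$. With probability at least $1-1/m$, all these alternatives have welfare below $r_0$.

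The number of agents whose label for $a^\circ$ equals their height is binomial with mean at least $\theta J/2$. By Chebyshev's inequality, $\mathrm{SW}(a^\circ)\ge\theta J/4$ with probability at least $1-8/J$.

**Step 2 (Transcripts are boxes).** Fix a deterministic $\lambda$-query mechanism and reveal all labels to it. Unconditionally, the labels are i.i.d. with law $Q$ and independent of $a^\circ$. Given the labels, the leaves of the decision tree partition the height vectors into boxes $I=\prod_jI_j$, where each $I_j$ is an interval. By Bayes' rule,
$$\Pr(\text{leaf }I\mid\text{labels},\ a^\circ=a)=u^{\otimes n}(I)\,r_a(I),\qquad r_a(I)=\prod_j\frac{Q(\ell_j(a)\mid h\in I_j)}{Q(\ell_j(a))},\tag{7}$$
where $\ell_j(a)$ is agent $j$'s label for $a$.

Write $s_j=\min I_j$. Call a box *light* if $\sum_jK^{s_j}\le2^{\lambda+1}n$. We claim that, for any fixed labels, the light leaves have $u^{\otimes n}$-measure at least $1-1/J$.

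To see this, run the tree on heights drawn from $u^{\otimes n}$. Let $n_j$ be the current number of queries to $j$, and let $s_j$ be the left endpoint of her current interval. By (6), a query at most doubles $K^{s_j}$ in expectation. Hence $\sum_j2^{\lambda-n_j}K^{s_j}$ is a supermartingale starting at $2^\lambda n$. It has at most $\lambda n$ increments, each bounded by $2^\lambda K^J$. Azuma's inequality bounds the probability of a leaf that is not light by $\exp(-\sqrt n/(2\lambda))\le1/J$.

**Step 3 (Likelihood ratios of a fixed box).** Let $\psi(x)=x^{1+\gamma}-1-(1+\gamma)(x-1)$. Since $x^\gamma\le1+\gamma(x-1)$, we have $\psi(x)\le(x-1)^2$ for $x\ge0$. Also $\psi(x)\le x^{1+\gamma}$ for $x\ge1$.

Fix an interval $I_j$ with left endpoint $s$, and let $x_t=Q(t\mid h\in I_j)/Q(t)$. For finite $t$,
$$x_t=\frac{1+Ku(t\mid I_j)}{1+Ku_t}.$$
We bound the contributions to $\sum_tQ(t)\psi(x_t)$ in four cases.

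- If $t=s\ge1$, then $1\le x_t\le1+K$. The contribution is at most $2bK^s(1+K)^{1+\gamma}\le11bK^{s+1}$.
- If $s<t\le J$, then $|x_t-1|\le K^{1+s-t}$. These terms sum to at most $4bK^{s+1}$.
- If $1\le t<s$, then $|x_t-1|\le K^{1-t}$. These terms sum to at most $4bK$.
- For $t=\infty$, we have $|Q(\infty\mid h\in I_j)-Q(\infty)|\le bJK^{s+1}$. The contribution is at most $2(bJK^{s+1})^2\le bK^{s+1}$.

Since $\sum_tQ(t)x_t=1$, it follows that $\sum_tQ(t)x_t^{1+\gamma}\le1+20bK^{s+1}$. For a fixed light box and random labels, we obtain
$$\mathbb E\,r_a(I)=1,\qquad\mathbb E\,r_a(I)^{1+\gamma}\le\exp(40\cdot2^\lambda\theta)=\Lambda^{\gamma/2}.$$
Consequently, $\mathbb E\min\{r_a(I),\Lambda\}\ge1-\Lambda^{-\gamma/2}\ge1-1/J$.

**Step 4 (The planted alternative is missed).** There are at most $(J+1)^{2n}$ boxes. For each fixed box, the ratios $r_a(I)$ are independent over $a$. By Hoeffding's inequality, except with probability
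$$(J+1)^{2n}\exp(-2m^{3/4}/J^2)\le1/J,$$
every light box satisfies $\frac1m\sum_a\min\{r_a(I),\Lambda\}\ge1-2/J$.

For such labels, (7) and Step 2 give
$$\Pr(\hat a\ne a^\circ\mid\text{labels})=\sum_{\text{leaves }I}u^{\otimes n}(I)\,\frac1m\sum_{a\ne\hat a(I)}r_a(I)\ \ge\ \Big(1-\frac1J\Big)\Big(1-\frac2J-\frac\Lambda m\Big).$$
Thus $\Pr(\hat a=a^\circ)\le5/J$. Combining this with Step 1, and interpreting $0/0$ as $1$,
$$\mathbb E\,\frac{\mathrm{SW}(\hat a)}{\mathrm{OPT}}\le\frac{13}{J}+\frac1m+\frac{4r_0}{\theta J}=O(1/\theta).$$
Averaging over coins extends this bound to randomized mechanisms. A mechanism with distortion $D$ makes the left side at least $1/D$, so $D=\Omega(\theta)$. ∎

## F Proof of Lemma 2

A pair of type $(\alpha,\beta)$ satisfies
$$c_jG^{-\alpha}\le\pi_j(a)<c_jG^{1-\alpha},\qquad F_j(a)<c_jG^{1-\beta},\qquad F_j(a)\ge c_jG^{-\beta}\ \text{ if }\beta<2.\tag{8}$$

*Part 1.* A pair that is not kept belongs to one of five groups. Using (2), each group has mass at most one.

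- If $\alpha<5-J$, then $\nu(a)\le c_j/\pi_j(a)\le1/(mG^2)$.
- If $\alpha>2$, then $\pi_j(a)<c_j/G^2$.
- If $\alpha\le2$ and $\beta\le\alpha-3$, then $\pi_j(a)<F_j(a)/G^2$.
- The part of a cell outside its core has less than a $G^{-2}$ fraction of the cell's mass.
- At each $a$, there are at most $G^2$ regular types that are not present. Each contributes core mass less than $\nu(a)G^{-2}$.

*Part 2.* A present type is deleted at some step $i$. Then $\alpha<\beta_i+58$, and $\beta\ge\beta_i$ by the choice of $\beta_i$.

*Part 3.* On $S_j^b$ we have $\pi_j\ge c_jG^{-b-58}$. Since $\sum_a\nu(a)\pi_j(a)=c_j$, this gives $\nu(S_j^b)\le G^{b+58}$. Also $F_j(z_j^b)\le c_jG^{1-b}$. Multiply these bounds and sum using (2). ∎

## G Proof of Lemma 3

By the chain rule, the expected values of $\iota$ over all epochs sum to at most the entropy of $a^*$, which is at most $\ln m$.

For the second bound, fix $(j,a)$. Let $E=\{v_j(a)=1\}$ and $E'=E\cap\{a^*=a\}$, and let $p_{ja}$ be the prior probability of $E'$. Given the history, write $P$, $P_E$ and $P_{E'}$ for the laws of the next epoch's record, respectively without further conditioning, given $E$, and given $E'$. The triangle and Pinsker inequalities give
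$$d_j(a)^2\le\mathrm{KL}(P_{E'}\|P)+\mathrm{KL}(P_{E'}\|P_E).$$

Weighting the history by $\omega_j(a)/p_{ja}$ is the same as conditioning it on $E'$. Under this conditioning, the chain rule sums the expected divergences over epochs into the corresponding divergences for the entire run. Each of the latter is at most $\ln(1/p_{ja})$, because $E'\subseteq E$ bounds the density ratio by $1/p_{ja}$. Hence
$$W\,\overline{\mathbb E}\sum_{j,a}\omega_j(a)d_j(a)^2\le2\sum_{j,a}p_{ja}\ln\frac1{p_{ja}}\le2\big(G^2\ln(nm)+1\big)\le G^3.$$
Here we used $x\ln(1/x)\le x\ln(nm)+1/(nm)$ and $\sum_{j,a}p_{ja}\le G^2$. Cauchy–Schwarz now gives $\overline{\mathbb E}\,\Delta\le(G^2\cdot G^3/W)^{1/2}=G^{-14}$. ∎

## H Proof of Lemma 4

Condition on the history before an epoch. Let $\Gamma(a)$ be the chain of $a$ without its last member. By (3), every type in $\Gamma(a)$ has $\beta\le-56$. We construct a random measure supported on alternatives that receive a certified positive value in every phase of $\Gamma(a)$. We then show that this measure survives.

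**Step 1 (Auxiliary measure).** Start from $\nu$. Consider the phase of type $\tau=(\alpha,\beta)$, and write $\nu^-$ and $\nu^+$ for the measures before and after it. Put
$$D_j=\{a\in C^\circ_{j\tau}:\tau\in\Gamma(a)\}.$$
We only consider agents with $D_j\ne\emptyset$. By (8),
$$\nu(D_j)\le G^\alpha\omega_j(C_{j\tau})/c_j\le G^\alpha.\tag{9}$$

At agent $j$'s turn, let $z$ be the alternative drawn from her tail. Let $f_j(z)$ be the probability that $v_j(z)=1$ given everything before her turn. Define $O_j$ to be the event that all three of the following hold:

1. She has not been selected earlier.
2. $\nu^-(D_j)\le G^{\alpha+14}$.
3. $f_j(z)\ge F_j(z)/2$.

Set $\xi_j=1/(qf_j(z))$ if $O_j$ holds, her coin is heads, and her answer is one. Otherwise set $\xi_j=0$. Given the past and $z$, the mean of $\xi_j$ is $\mathbf 1_{O_j}$.

Leave the mass of $a$ unchanged if $\tau\notin\Gamma(a)$. Otherwise define
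$$\nu^+(a)=\nu^-(a)\sum_{j:\,a\in D_j}\frac{\pi_j(a)}{\mu_\tau(a)}\,\xi_j.$$
Let $\nu^{\rm end}$ be the measure after all type phases. If $\nu^{\rm end}(a)>0$, then each phase in $\Gamma(a)$ certifies $a$ for a different agent. Thus
$$\nu^{\rm end}(a)>0\quad\Longrightarrow\quad L(a)\ge N(a)-1.\tag{10}$$

**Step 2 (Second moments).** Fix $B\subseteq A$, and let
$$\kappa_j(B)=\sum_{a\in B\cap D_j}\nu^-(a)\frac{\pi_j(a)}{\mu_\tau(a)}.$$
These coefficients are known at the start of the phase. They sum to $\nu^-(\{a\in B:\tau\in\Gamma(a)\})$, so
$$\nu^+(B)-\nu^-(B)=\sum_j\kappa_j(B)(\xi_j-\mathbf 1_{O_j})-\sum_j\kappa_j(B)\mathbf 1_{O_j^c}.\tag{11}$$
The first sum consists of martingale differences. In particular, the expected mass of $B$ never increases.

By (8) and $\mu_\tau(a)\ge G^{-2}$,
$$\kappa_j(B)\le c_jG^{3-\alpha}\nu^-(D_j).\tag{12}$$
On $O_j$, this is at most $c_jG^{17}$, while $\xi_j\le2G^{36+\beta}/c_j$. Therefore $\kappa_j(B)\xi_j\le2G^{53+\beta}$. The martingale differences of this phase have total variance at most $2G^{53+\beta}\nu(B)$.

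Let $\nu'$ be the measure after some number of phases. Suppose that every completed phase belonging to $\bigcup_{a\in B}\Gamma(a)$ has $\beta\le\bar\beta$. By (11), $\nu'(B)$ lies between zero and $\nu(B)$ plus the accumulated martingale. There are at most $G^2$ type phases, so
$$\mathbb E\,\nu'(B)^2\le\nu(B)\big(\nu(B)+G^{56+\bar\beta}\big).\tag{13}$$

We use this bound twice. For $B=D_j$ just before phase $\tau$, (3) permits $\bar\beta=\alpha-58$. At the end of the epoch, $\bar\beta=-56$ works for every $B$. Together with (9), these choices give
$$\mathbb E\,\nu^-(D_j)^2\le\frac{2G^{2\alpha}\omega_j(C_{j\tau})}{c_j},\qquad\mathbb E\,\nu^{\rm end}(B)^2\le2\nu(B).\tag{14}$$

**Step 3 (Expected loss of mass).** Condition 1 of $O_j$ fails with probability at most $2G^2q$. Condition 2 fails with probability at most $G^{-14}$, by Markov's inequality and (9).

For condition 3, fix $z$ and let $Z=\{f_j(z)<F_j(z)/2\}$. This event is determined by the record before the turn, so
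$$\mathbb P(Z\mid v_j(z)=1)=\frac{\mathbb E[f_j(z)\mathbf 1_Z]}{F_j(z)}\le\frac{\mathbb P(Z)}2.$$
Hence $\mathbb P(Z)\le2d_j(z)$. The draw of $z$ is independent of that record, and has probability at most $G^2\omega_j(z)/\omega_j(C_{j\tau})$.

Restoring the phase index and summing these estimates, we obtain
$$\Theta:=\sum_{j,\tau}\omega_j(C_{j\tau})\,\mathbb P(O_{j\tau}^c)\le2G^2(G^{-14}+\Delta).$$
Let $\eta=\sum_{j,\tau}\mathbb E[\kappa_{j\tau}(A)\mathbf 1_{O_{j\tau}^c}]$. By (12), (14), and two applications of Cauchy–Schwarz,
$$\eta\le G^3\sum_{j,\tau}\sqrt{2c_j\,\omega_j(C_{j\tau})\,\mathbb P(O_{j\tau}^c)}\le G^3\sqrt{2G^4\Theta}\le2G^6\sqrt{G^{-14}+\Delta}.$$
Lemma 3 and Jensen's inequality yield $\overline{\mathbb E}[G\eta]\le3$.

**Step 4 (Survival).** By (11), $\mathbb E\,\nu^{\rm end}(B)\ge\nu(B)-\eta$. If $\nu(B)>0$, the second-moment inequality and (14) imply
$$\mathbb P(\nu^{\rm end}(B)>0)\ge\frac{(\nu(B)-\eta)_+^2}{2\nu(B)}\ge\frac{\nu(B)}2-\eta.$$
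The final bound is trivial if $\nu(B)=0$.

Apply it to $B=\{a:N(a)\ge t+1\}$ for $t=1,\dots,G$. By (10), it lower-bounds $\mathbb P(\max_aL(a)\ge t)$. Summing over $t$ gives
$$\mathbb E\max_aL(a)\ge\tfrac12\big(\mathbb E\,N(a^*)-1\big)-G\eta.$$
Certified welfare cannot decrease in later epochs. Averaging over the epoch and its history gives $V_{\rm E}\ge(\bar N-1)/2-3$. ∎

## I Proof of Lemma 5

**Step 1 (Truncation cost).** Condition on the history before epoch $e$, and put
$$M_b(a)=\big|\{j\in R:a\in S_j^b,\ v_j(z_j^b)=1\}\big|.$$
This is the quantity $M(a)$ of Lemma 1 for the sets $S_j^b$. Let $\mathcal B$ be the event that $M_b(a^*)>G^{65}$ for some level $b$.

To bound its probability, imagine running epoch $e$. Let $X_b(a)$ be the number of agents counted by $M_b(a)$ who are selected in the phase of level $b$. It is a function of $a$ and the record $T$. Given the profile, it is binomial with $M_b(a)$ trials and success probability in $[q/2,q]$.

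Let $Z(a)$ be the event that $X_b(a)\ge qG^{65}/4$ for some $b$. Chebyshev's inequality gives $\mathbb P(Z(a^*))\ge\mathbb P(\mathcal B)/2$.

Now draw $a'\sim\nu$ independently of $T$. By Lemma 2(3), $\mathbb E\,X_b(a')\le qG^{61}$. Markov's inequality and a union bound give $\mathbb P(Z(a'))\le4G^{-3}$.

The variational formula for KL divergence, applied to an indicator, gives $P(Z)\le\mathrm{KL}(P\|Q)+2Q(Z)$. Apply this to the laws of $(a^*,T)$ and $(a',T)$ to obtain
$$\mathbb P(\mathcal B)\le2\iota+16G^{-3}.$$
By Lemma 3 and $G\ge32$,
$$G^2\,\overline{\mathbb E}\,\mathbf 1_{\mathcal B}\le1.\tag{15}$$

**Step 2 (Covering the supporters).** Let $Y$ count the agents $j\in R$ for which $v_j(a^*)=1$ and $(j,a^*)$ is kept. Each agent is selected before epoch $e$ with probability at most $2G^2Wq\le1/2$, independently of the profile. Lemma 2(1) therefore gives
$$\overline{\mathbb E}\,Y\ge\tfrac12\mathbb E\,\mathrm{OPT}-5.\tag{16}$$

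Fix the profile and history, and suppose that $\mathcal B$ fails. Apply Lemma 1 with $a=a^*$ at each of the $N(a^*)$ distinct levels in its chain. At each such level, $2^{-k}M_b(a^*)\le1$. By Lemma 2(2), these levels together cover all $Y$ agents.

Welfare is nonnegative at the other levels and on $\mathcal B$, and $Y\le G^2$. In all cases, the sum over levels of the expected welfare is therefore at least
$$\frac{Y-G^2\mathbf 1_{\mathcal B}}{3(k+1)}-(1+\ln m)N(a^*).$$
Average this bound and use (15) and (16). ∎

## J Proof of Theorem 3

Fix the rankings and a prior on binary profiles with $1\le\mathrm{OPT}\le G^2$. Querying every agent's favorite, and returning an alternative with a positive answer, gives welfare at least one. By (4),
$$\mathbb E\,\mathrm{OPT}\le D\max\{1,V_{\rm E},V_{\rm F}\},\qquad D=O(\log m\log G),$$
where $D$ does not depend on the prior.

Consider the zero-sum game between deterministic one-query mechanisms and these profiles, with payoff $\mathrm{SW}(\hat a)-\mathrm{OPT}/D$. Both strategy sets are finite. Every prior admits a response with nonnegative expected payoff. By von Neumann's minimax theorem, one randomized mechanism has nonnegative expected payoff on every such profile.

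If $\mathrm{OPT}>G^2\ge20\ln^2m$, then (1) gives distortion at most $20\ln m$. Choosing uniformly between plain Q-Hedge and the minimax mechanism proves the theorem. ∎

## K Proof of Theorem 4

**One query.** Condition on the event $\mathcal E$ of Appendix D, so that every value is at most $h$. For $x\in[0,h]$,
$$x\le\min\{x,2^{-p}h\}+\sum_{i=1}^p2^{-i}h\,\mathbf 1\{x\ge2^{-i}h\}.$$
Define
$$\sigma_0=\sum_{j\in R_0}\min\{v_j(a^*),2^{-p}h\},\qquad\sigma_i=2^{-i}h\,\big|\{j\in R_0:v_j(a^*)\ge2^{-i}h\}\big|.$$
Then $\sum_{i=0}^p\sigma_i\ge\sum_{j\in R_0}v_j(a^*)$.

Let $D\ge10\ln m$ bound the distortion in Theorem 3 for at most $n$ agents. Given $R_0$, the three branches obtain expected welfare at least
$$h,\qquad\frac{\sigma_0}{10\ln m}-h,\qquad\frac1{pD}\sum_{i=1}^p\sigma_i,$$
respectively. The second bound uses (1) and $2^p\ge\ln m$.

By (5), their mixture obtains at least
$$\frac h4+\frac{\mathrm{OPT}-h}{8pD}\ge\frac{\mathrm{OPT}}{8pD}$$
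given $\mathcal E$. The distortion is therefore at most $16pD$.

**Two queries.** Ask every agent about her favorite alternative. This determines the largest value $h$ and an alternative $a_0$ attaining it. Use the same three branches with all agents, making one change in the third branch: discard the agents whose top value is below $2^{-i}h$.

If at most $m^2$ agents remain, Theorem 3 gives distortion $O(\log m\log\log m)$ on the binary instance. If more remain, some alternative is the favorite of more than $m$ of them. The binary optimum then exceeds $m\ge20\ln^2m$, and we use plain Q-Hedge, which has distortion at most $20\ln m$. The preceding calculation applies with $D=O(\log m\log\log m)$. ∎
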